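# List-Decoding Capacity for Adjacent Transpositions using the Magnitude of $L_1$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an adversary who applies up to $\tau n$ successive adjacent transpositions to a $q$-ary word of length $n$. For every $q\ge2$, we determine the list-decoding capacity of this channel for all $\tau$ up to a threshold $\tau_q$. The capacity is given by the largest root of an explicit polynomial of degree $q$. The binary (bit-shift) threshold is $\tau_2=3(\sqrt2-1)/8\approx0.155$, and $\tau_2\le\tau_q<1/2$ in general. Beyond $\tau_q$, we prove that the same formula is a strict upper bound, although of the right order as $\tau\to\infty$. We also determine the capacity of the inverted simplex under the $L_1$ metric, again up to an explicit threshold. The proofs rest on a local formula for the inverse of the exponentiated distance matrix.

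## I. Introduction

Errors that move symbols without altering them are measured by an $L_1$ distance. Let $D(\mathbf x,\mathbf y)$ be the least number of adjacent transpositions that turn a word $\mathbf x$ into a word $\mathbf y$. This distance appears in several models.

- In the bit-shift channel of magnetic recording [2], [3], the words are binary. Recording the positions of the ones identifies the words of weight $r$ with the inverted simplex
$$\nabla_{n,r}=\{\mathbf u\in\mathbb Z^r:1\le u_1<\dots<u_r\le n\},$$
and $D$ becomes the $L_1$ distance [4].
- Over a $q$-ary alphabet, $D$ counts local reordering errors [5].
- On words with distinct letters, $D$ is the Kendall distance of rank modulation [6].

Goyal, Dao, Kovačević and Kiah [1] studied $L_1$ codes that correct a linear number of errors. They evaluated the Gilbert–Varshamov (GV) bound by generating functions, and improved it in the manner of Marcus and Roth [7] by constraining the code space. The need for such constraints comes from the ball sizes, which vary exponentially with the center. The underlying question is how the words should be weighted, and what rate the best weighting achieves.

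In this paper, we find the best weighting for transpositions below a threshold error rate, and show that it solves the list-decoding problem exactly. For $0<\lambda<1$, put
$$[j]=1+\lambda+\dots+\lambda^{j-1},\qquad a_j=\frac{\lambda^{\binom j2}}{[1][2]\cdots[j]},\qquad a_0=1 .$$
Let $\gamma_q(\lambda)$ be the largest root of
$$P_q(z)=\sum_{j=0}^q(-1)^j\frac{q!}{(q-j)!}\,a_j\,z^{q-j},\tag{1}$$
and let
$$R_q(\tau)=\max_{0<\lambda<1}\{\log\gamma_q(\lambda)+\tau\log\lambda\}.\tag{2}$$
Our main result (Theorem 10) is that the list-decoding capacity equals $R_q(\tau)$ if and only if the maximum in (2) is attained at some $\lambda\le1/3$. This condition defines the interval $0<\tau\le\tau_q$. For binary words it covers all rates above $0.526$ bits per symbol.

Earlier work on a linear number of transpositions gives bounds for unique decoding. Kolesnik and Krachkovsky [3] and the authors of [1] treat bit shifts. Kovačević, Kiah and Goyal [5] treat $q$-ary words, mainly with disjoint transpositions. Con, Doron and Ribeiro [8] recently determined the list-decoding capacity for insertions. We know of no earlier exact value for transpositions, for any alphabet and any $\tau>0$.

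Several of our tools come from elsewhere. Weightings and magnitude of metric spaces are due to Leinster [9], and Leinster and Meckes [10] relate them to optimal distributions. For permutations, the matrix $(\lambda^{D(\mathbf x,\mathbf y)})$ was studied by Zagier [11] and Varchenko [12]. Fractional covers were used for nonuniform channels by Kulkarni and Kiyavash [13]. In the binary case, our positivity threshold is Shearer's constant $1/4$ for paths [14], reached at $a_2=1/4$. The existence of a range of exact solvability resembles Gray's low-distortion region for Markov sources [15].

Section II reduces the capacity to a linear program, and Section III solves this program for $\lambda\le1/3$. The main results are in Section IV for $q$-ary words and in Section V for the inverted simplex. Three longer proofs are deferred to the appendices. Logarithms are natural unless bits are specified. Table I collects the notation.

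| Notation | Meaning |
|---|---|
| $\Sigma$ | alphabet of size $q\ge2$ |
| $V(\mathbf y,t)$ | ball $\{\mathbf x:D(\mathbf x,\mathbf y)\le t\}$ |
| $\lambda,\ s,\ \theta$ | $\lambda=e^{-s}$ and $\theta=\frac{1-\lambda}{1+\lambda}=1-2a_2=\tanh\frac s2$ |
| $F(s)$ | $\log\gamma_q(e^{-s})$ |
| $\mathbb H(p)$ | $-p\log p-(1-p)\log(1-p)$ |

*Table I*

## II. Preliminaries

We set $D=\infty$ for words of different compositions. In each word, label the copies of every letter from left to right. For words of equal composition, $D(\mathbf x,\mathbf y)$ is the number of pairs of labelled letters that $\mathbf x$ and $\mathbf y$ order differently. Indeed, a transposition changes this number by at most one, and if $\mathbf x\ne\mathbf y$, some adjacent pair of $\mathbf x$ is inverted in $\mathbf y$. Two copies of the same letter are never inverted.

A code is *$(t,L)$-list-decodable* if every ball of radius $t$ contains at most $L$ codewords. For $\tau>0$, the capacity $C_q(\tau)$ is the supremum of the rates $R$ with the following property: for some constant $L$ and all large $n$, there is a $(\tau n,L)$-list-decodable code in $\Sigma^n$ of size at least $e^{nR}$. The capacity $C(\nabla_\rho,\tau)$ is defined in the same way for the spaces $\nabla_{n,\lfloor\rho n\rfloor}$.

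### Fractional Covers

Let $X\subseteq\Sigma^n$ be a union of composition classes, and let $s\ge0$. Define a matrix $K$ on $X$ by $K(\mathbf x,\mathbf y)=e^{-sD(\mathbf x,\mathbf y)}$, with entry $0$ when $D=\infty$. By linear programming duality,
$$\kappa(X,s):=\min\{\mathbf 1^T\nu:\nu\ge0,\ K\nu\ge\mathbf 1\}=\max\{\mathbf 1^T\mu:\mu\ge0,\ K\mu\le\mathbf 1\}.\tag{3}$$
We have $1\le\kappa(X,s)\le|X|$. Moreover, $\kappa(X,s)\le\kappa(X,s')\le e^{n^2(s'-s)}\kappa(X,s)$ for $s\le s'$.

**Lemma 1.** *For $s>0$, the matrix $K$ is positive definite, and $\kappa(X,s)\le g^TK^{-1}g$ for every vector $g\ge\mathbf 1$.*

*Proof.* The relative orders of all pairs embed each composition class isometrically in a Hamming cube. Each diagonal block of $K$ is therefore a principal submatrix of a tensor power of $\begin{pmatrix}1&\lambda\\\lambda&1\end{pmatrix}$, and so is positive definite. For an optimal $\mu$ in (3), the Cauchy–Schwarz inequality gives
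$$\kappa^2\le(\mu^Tg)^2\le(\mu^TK\mu)(g^TK^{-1}g)\le\kappa\cdot g^TK^{-1}g.\qquad\square$$

The next lemma is the usual random coding argument.

**Lemma 2.** *Fix $R\ge0$ and $\varepsilon>0$, and let $L=\lceil\varepsilon^{-1}\log q\rceil$. If $n$ is large and $\kappa(X,s)e^{-s\tau n}\ge e^{n(R+\varepsilon)}$, then $X$ contains a $(\tau n,L)$-list-decodable code of size at least $e^{nR}/L$.*

*Proof.* An optimal $\mu$ in (3) satisfies
$$\mu(V(\mathbf y,\tau n))\le e^{s\tau n}\quad\text{for all }\mathbf y.\tag{4}$$
Draw $\lceil e^{nR}\rceil$ independent words from $\mu/\kappa$. The probability that some ball receives more than $L$ of them is at most $q^n(2e^{-\varepsilon n})^{L+1}$, which tends to $0$. When no ball does, each word is drawn at most $L$ times. $\square$

The converse is a form of the type covering lemma [16, Ch. 9].

**Lemma 3.** *Fix $m\ge1$ and $\tau,\eta>0$. Let $X=X_1\times\dots\times X_N\subseteq\Sigma^n$, where each $X_i$ is a union of composition classes of words of length between $1$ and $m$. Then $X$ can be covered by at most*
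$$e^{\eta\tau n+o(n)}\max_{s\in\{\eta,2\eta,\dots\}}e^{-s\tau n}\prod_{i=1}^N\kappa(X_i,s)$$
*balls of radius $\tau n$ with centers in $X$. The term $o(n)$ depends only on $q,m,\tau,\eta$.*

*Proof.* Appendix A. $\square$

Write $\kappa_n(s)=\kappa(\Sigma^n,s)$. Since $D(\mathbf{xx'},\mathbf{yy'})\le D(\mathbf x,\mathbf y)+D(\mathbf x',\mathbf y')$, a product of covers is a cover, and $\kappa_{m+n}\le\kappa_m\kappa_n$. Hence
$$f(s):=\lim_n\tfrac1n\log\kappa_n(s)=\inf_n\tfrac1n\log\kappa_n(s)$$
exists and is upper semicontinuous. It satisfies $0\le f\le\log q$ and $f(0)=0$.

**Proposition 4.** *For every $\tau>0$,*
$$C_q(\tau)=\max_{s\ge0}\{f(s)-s\tau\}.$$
*This is also the exponential growth rate of the least number of balls of radius $\tau n$ that cover $\Sigma^n$.*

*Proof.* The maximum exists by semicontinuity, and it is nonnegative. It is a lower bound on the capacity by Lemma 2, and on the covering exponent by (4).

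Now apply Lemma 3 with blocks $\Sigma^m$, the last one possibly shorter. The covering exponent is at most
$$\eta\tau+\max_{j\ge1}\{\tfrac1m\log\kappa_m(j\eta)-j\eta\tau\}.$$
The terms with $j\eta>\tau^{-1}\log q$ are negative, so only finitely many terms matter. Let $m\to\infty$ and then $\eta\to0$. Finally, a $(\tau n,L)$-list-decodable code is at most $L$ times as large as any covering. $\square$

## III. Magnitude of the Space of Words

Let $0<\lambda<1$. The vector $w=K^{-1}\mathbf 1$ is the *weighting* of the space, and the sum of its entries is the *magnitude* [9]. If $w\ge0$, then $w$ solves both programs in (3). We compute $w$ by inverting $K$.

A *tiling* is a partition of $\{1,\dots,n\}$ into intervals, called tiles. We identify it with the set $I\subseteq\{1,\dots,n-1\}$ of those $i$ that share a tile with $i+1$. The tiling is *admissible* for $\mathbf x$ if the letters of $\mathbf x$ within each tile are distinct.

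For an admissible $I$, let $\mathbf x^I$ be the set of words obtained from $\mathbf x$ by permuting letters within tiles. Such permutations preserve the labels. The restriction of $K$ to $\mathbf x^I$ is a tensor product with one factor per tile. Let $L_I(\mathbf x,\cdot)$ be the row of its inverse indexed by $\mathbf x$, extended by zero outside $\mathbf x^I$.

**Lemma 5.** *For all $\mathbf x,\mathbf x'\in\Sigma^n$,*
$$K^{-1}(\mathbf x,\mathbf x')=\sum_{I\text{ admissible for }\mathbf x}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}L_J(\mathbf x,\mathbf x').\tag{5}$$

*Proof.* We multiply the right side by $K(\mathbf x',\mathbf y)$ and sum over $\mathbf x'$. The result is zero if $\mathbf x$ and $\mathbf y$ have different compositions, so assume that they have the same one. Let $S$ be the set of $i$ such that the labelled letters $x_i,x_{i+1}$ appear in the opposite order in $\mathbf y$.

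For an admissible $J$, let $\mathbf y^*\in\mathbf x^J$ be the word in which every tile is ordered as in $\mathbf y$. Counting pairs within tiles and across tiles separately gives
$$D(\mathbf x',\mathbf y)=D(\mathbf x',\mathbf y^*)+D(\mathbf y^*,\mathbf y)\qquad(\mathbf x'\in\mathbf x^J).$$
Also, $\mathbf x=\mathbf y^*$ exactly when $J\cap S=\emptyset$. Therefore
$$\sum_{\mathbf x'}L_J(\mathbf x,\mathbf x')K(\mathbf x',\mathbf y)=\lambda^{D(\mathbf x,\mathbf y)}\,\mathbb 1[J\cap S=\emptyset].$$
The signed sum of these indicators over $J\subseteq I$ equals $(-1)^{|I|}\mathbb 1[I\subseteq S]$.

Every subset of $S$ is admissible. Indeed, the letters of one of its tiles appear in reverse order in $\mathbf y$, and copies of the same letter are never inverted. The total is thus
$$\lambda^{D(\mathbf x,\mathbf y)}\sum_{I\subseteq S}(-1)^{|I|}=\lambda^{D(\mathbf x,\mathbf y)}\,\mathbb 1[S=\emptyset]=\mathbb 1[\mathbf x=\mathbf y].\qquad\square$$

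The inner sum in (5) factors over the tiles of $I$. For words $\mathbf b,\mathbf b'$ of length $j$, put
$$T(\mathbf b,\mathbf b')=\sum_{J\subseteq\{1,\dots,j-1\}}(-1)^{j-1-|J|}L_J(\mathbf b,\mathbf b')$$
if $\mathbf b$ has distinct letters, and $T(\mathbf b,\mathbf b')=0$ otherwise. Then $T$ is symmetric, and
$$K^{-1}(\mathbf x,\mathbf x')=\sum_{\text{tilings}}\ \prod_{\text{tiles }B}T(\mathbf x_B,\mathbf x'_B).\tag{6}$$

We shall use Euler's identities [17, Cor. 2.2] in the form
$$\sum_{j\ge0}a_jz^j=\prod_{i\ge0}\big(1+(1-\lambda)\lambda^iz\big)=\Big(\sum_{j\ge0}\frac{(-z)^j}{[1]\cdots[j]}\Big)^{-1}.\tag{7}$$

**Lemma 6.** *The weighting of $\Sigma^n$ is*
$$w(\mathbf x)=\sum_{I\text{ admissible for }\mathbf x}\ \prod_{\text{tiles }B}(-1)^{|B|-1}a_{|B|}.\tag{8}$$
*The magnitudes $M_n=\sum_{\mathbf x\in\Sigma^n}w(\mathbf x)$ have the generating function*
$$\sum_{n\ge0}M_nz^n=\frac1{z^qP_q(1/z)}.$$

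*Proof.* On the orderings of $j$ distinct letters, every row of $K$ sums to $[1]\cdots[j]$. So if $\mathbf b$ has $j$ distinct letters, its row of $T$ sums to
$$\sum_{k\ge1}\ \sum_{\substack{j_1+\dots+j_k=j\\ j_i\ge1}}(-1)^{k-1}\prod_{i=1}^k\frac1{[1]\cdots[j_i]}=(-1)^{j-1}a_j,$$
where the equality follows from (7). Now (6) gives (8). A tile of length $j$ can be filled with distinct letters in $q!/(q-j)!$ ways, which gives the generating function. $\square$

**Lemma 7.** *If $\lambda\le1/3$, then $w(\mathbf x)>0$ for every word $\mathbf x$.*

*Proof.* Let $W_i=w(x_1\cdots x_i)$ and $W_0=1$. Let $\ell_i$ be the length of the longest suffix of $x_1\cdots x_i$ with distinct letters. Removing the last tile in (8) gives
$$W_i=\sum_{j=1}^{\ell_i}(-1)^{j-1}a_jW_{i-j}.$$
For $j\ge1$ we have $a_{j+1}/a_j=\lambda^j/[j+1]\le\lambda/(1+\lambda)\le1/4$. Suppose that $W_k\ge W_{k-1}/2>0$ for $1\le k<i$. Then each term of the alternating sum is at most half of the preceding term in absolute value. The first term is $W_{i-1}$, so $W_i\ge W_{i-1}/2>0$. $\square$

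**Lemma 8.** *The roots of $P_q$ are positive and simple. The largest root $\gamma=\gamma_q(\lambda)$ satisfies $1+\sqrt\theta\le\gamma\le1+q\sqrt\theta$ and*
$$G(s):=\Big(1-\frac1\gamma\Big)\frac{\lambda}{1-\lambda^2}\ \le\ F'(s)\ \le\ \Big(1-\frac1\gamma\Big)\frac\lambda{1-\lambda}.\tag{9}$$
*Moreover, $G'(s)<0$. For $q=2$, we have $\gamma=1+\sqrt\theta$ and $F'=G$.*

*Proof.* Appendix B. $\square$

Lemmas 6 and 8 and partial fractions give
$$M_n\sim\gamma^{n+q-1}/P_q'(\gamma).\tag{10}$$

**Proposition 9.** *We have $f(s)=F(s)$ for $s\ge\log3$, and $f(s)<F(s)$ for $0<s<\log3$.*

*Proof.* For $s\ge\log3$, Lemma 7 shows that $w$ is feasible for both programs in (3). Hence $\kappa_n(s)=M_n$, and (10) applies. The strict inequality is proved in Appendix C. $\square$

## IV. Capacity for $q$-ary Words

### A. Evaluation of the Capacity

By Lemma 8, $F(s)$ is bounded and has order $\sqrt s$ as $s\to0$. So the maximum $R_q(\tau)=\max_{s>0}\{F(s)-s\tau\}$ exists and is positive. Let $\tau_q$ be the supremum of those $\tau$ for which it is attained at some $s\ge\log3$.

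**Theorem 10 (Capacity for Adjacent Transpositions).** *For every $q\ge2$,*
$$C_q(\tau)=R_q(\tau)\quad\text{for }0<\tau\le\tau_q,\qquad\qquad C_q(\tau)<R_q(\tau)\quad\text{for }\tau>\tau_q .$$
*Rates within $\varepsilon$ of capacity are achieved with lists of size $O(1+\varepsilon^{-1}\log q)$. The threshold satisfies*
$$\frac{3(\sqrt2-1)}8\ \le\ \frac38\Big(1-\frac1{\gamma_q(1/3)}\Big)\ \le\ \tau_q\ <\ \frac12,\tag{11}$$
*and the first two inequalities are equalities for $q=2$.*

*Proof.* Consider the expression $F(s)-(s-\log3)\tau$. Its supremum over $s\ge\log3$ is continuous and nonincreasing in $\tau$. Its supremum over $s\le\log3$ is continuous and nondecreasing in $\tau$. Hence $R_q(\tau)$ is attained at some $s\ge\log3$ exactly when $\tau\le\tau_q$.

For such $\tau$, Propositions 4 and 9 give $C_q(\tau)=R_q(\tau)$. For $\tau>\tau_q$, let $s_0$ maximize $f(s)-s\tau$. There are three cases.

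- If $s_0\ge\log3$, then $C_q(\tau)=F(s_0)-s_0\tau<R_q(\tau)$, because $\tau>\tau_q$.
- If $0<s_0<\log3$, then $C_q(\tau)<F(s_0)-s_0\tau\le R_q(\tau)$, by Proposition 9.
- If $s_0=0$, then $C_q(\tau)=0<R_q(\tau)$.

The list size comes from Lemma 2.

It remains to prove (11). The first inequality follows from $\gamma_q(1/3)\ge1+1/\sqrt2$, and the second term of (11) is $G(\log3)$. If $\tau\le G(\log3)$, then $F'(s)\ge G(s)>\tau$ for $s<\log3$, so $\tau\le\tau_q$. If $\tau\ge1/2$, then (9) gives $F'(s)<\tau$ for all $s\ge\log3$, so $\tau>\tau_q$. For $q=2$, the derivative $F'=G$ is strictly decreasing, so $\tau_2=G(\log3)$. $\square$

**Corollary 11 (Bit-Shift Channel).** *For $1/\sqrt2\le\sigma<1$ and $\tau=\dfrac{(1-\sigma)(1+\sigma^2)}{4\sigma}$,*
$$C_2(\tau)=\log(1+\sigma)-\tau\log\frac{1+\sigma^2}{1-\sigma^2}.$$
*These values of $\tau$ fill the interval $(0,\tau_2]$. The function $C_2$ is not real analytic at $\tau_2$.*

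*Proof.* Put $\sigma=\sqrt\theta$. The equation $F'(s)=\tau$ then gives the stated parametrization. Since $F$ is analytic and $F''<0$, the function $R_2$ is analytic on $(0,\infty)$. It agrees with $C_2$ to the left of $\tau_2$ and nowhere to the right. $\square$

### B. Beyond the Threshold

We do not determine $C_q(\tau)$ for $\tau>\tau_q$, but the upper bound has the correct order.

**Proposition 12.** *For every $\tau>0$ and every integer $b\ge1$,*
$$\frac{\log\gamma_q(1/3)}b-\frac{\tau\log3}{b^2}\ \le\ C_q(\tau)\ \le\ R_q(\tau)\ \le\ \frac{q^2}{8\tau}.$$
*In particular, for fixed $q$, both $C_q(\tau)$ and $R_q(\tau)$ are $\Theta(1/\tau)$ as $\tau\to\infty$.*

*Proof.* The last inequality follows from $F(s)\le q\sqrt\theta\le q\sqrt{s/2}$.

For the first, let $\mathbf x^{(b)}$ be $\mathbf x$ with each letter repeated $b$ times. Fix a word $\mathbf y$ of length $bn$ in which every letter count is divisible by $b$. For each letter $a$, choose a residue $i_a$ modulo $b$, uniformly and independently. Let $\mathbf y'$ be the subword of $\mathbf y$ that keeps the copies of $a$ whose labels are congruent to $i_a$.

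If $D(\mathbf x^{(b)},\mathbf y)$ is finite, counting inverted pairs gives $\mathbb E\,D(\mathbf x,\mathbf y')=D(\mathbf x^{(b)},\mathbf y)/b^2$. So for any $\mu$ feasible in (3) at parameter $s$, Jensen's inequality yields
$$\sum_{\mathbf x}\mu(\mathbf x)e^{-(s/b^2)D(\mathbf x^{(b)},\mathbf y)}\le\mathbb E\sum_{\mathbf x}\mu(\mathbf x)e^{-sD(\mathbf x,\mathbf y')}\le1.$$
For all other $\mathbf y$, the left side is zero. Thus $\kappa_{bn}(s/b^2)\ge\kappa_n(s)$, and $f(s/b^2)\ge f(s)/b$. Take $s=\log3$ and apply Proposition 4. The order $1/\tau$ follows by choosing $b=\lceil2\tau\log3/\log\gamma_q(1/3)\rceil$. $\square$

### C. The GV Bound and Marcus and Roth's Improvement

Let $\alpha_q(\delta)$ be the highest asymptotic rate of codes in $\Sigma^n$ with minimum distance at least $\lfloor\delta n\rfloor$.

**Corollary 13.** *We have $\alpha_q(\delta)\ge R_q(\delta)$ for $0<\delta\le\tau_q$, and $\alpha_q(\delta)\le R_q(\delta/2)$ for all $\delta>0$.*

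*Proof.* A maximal code is a covering of radius $\delta n$, so the lower bound follows from Proposition 4 and Theorem 10. For each $\tau<\delta/2$ and large $n$, every such code is $(\tau n,1)$-list-decodable. The upper bound follows because $R_q$ is continuous. $\square$

**Remark.** The generating-function form of the GV argument draws codewords from a distribution $\mu$. It guarantees distance $d$ with about $\lambda^d/(\mu^TK\mu)$ codewords. A Marcus–Roth constraint amounts to a choice of $\mu$. By Cauchy–Schwarz, $\mu^TK\mu\ge1/M_n$ for every distribution $\mu$. For $\lambda\le1/3$, equality holds at $\mu=w/M_n$. So, for these $\lambda$, no further constraint can improve this estimate.

### D. Numerical Results

Table II evaluates Corollary 11 in bits per symbol. By Corollary 13, its third column is also a lower bound on $\alpha_2(\tau)$. The last column is the Kolesnik–Krachkovsky lower bound $1-\mathbb H(\tau)/\log2$ on $\alpha_2(\tau)$, in the form quoted in [1].

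| $\sigma$ | $\tau$ | $C_2(\tau)$ | Bound of [3] |
|---|---|---|---|
| 0.95 | 0.0250 | 0.856 | 0.831 |
| 0.90 | 0.0503 | 0.762 | 0.712 |
| 0.80 | 0.1025 | 0.624 | 0.523 |
| $1/\sqrt2$ | 0.1553 | 0.525 | 0.377 |

*Table II*

For larger alphabets, $\gamma_3(1/3)\approx2.393$ and $\gamma_4(1/3)\approx3.072$. Then (11) gives $\tau_3>0.218$ and $\tau_4>0.252$.

## V. Capacity for the Inverted Simplex

We now take $q=2$ and fix the weight. In [1, Sec. IV-C], the total ball size of the inverted simplex is identified with that of the positive simplex. The two differ, since all distances in the positive simplex are even, while distance $1$ occurs in $\nabla_{n,r}$ for $0<r<n$. We therefore work directly with $\nabla_{n,r}$.

**Lemma 14.** *The magnitude of $\nabla_{n,r}$ is*
$$M_{n,r}=\sum_j\binom rj\binom{n-r}j\theta^j,$$
*and $M_{m,r}M_{m',r'}\le M_{m+m',r+r'}$.*

*Proof.* Mark zeros by $z_0$ and ones by $z_1$. By (8), the generating function of the magnitudes is
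$$\frac1{1-z_0-z_1+2a_2z_0z_1}=\frac1{(1-z_0)(1-z_1)-\theta z_0z_1}.$$
Expanding in $\theta$ gives the formula. The inequality follows from Vandermonde's identity, applied to each of the two binomial coefficients. $\square$

For $0<\rho<1$, let $\xi$ be the unique solution of $\xi^2=\theta(\rho-\xi)(1-\rho-\xi)$ in $(0,\min\{\rho,1-\rho\})$. This value locates the largest term of the sum in Lemma 14. Put
$$F_\rho(s)=\rho\,\mathbb H\Big(\frac\xi\rho\Big)+(1-\rho)\,\mathbb H\Big(\frac\xi{1-\rho}\Big)+\xi\log\theta .$$
The standard entropy estimates give $\frac1n\log M_{n,\lfloor\rho n\rfloor}\to F_\rho(s)$ and $M_{n,r}\le(n+1)e^{nF_{r/n}(s)}$.

**Theorem 15 (Capacity for Inverted Simplex).** *For $0<\rho<1$ and $\tau>0$,*
$$C(\nabla_\rho,\tau)\le\max_{s>0}\{F_\rho(s)-s\tau\}.$$
*Equality holds whenever $\tau\le\frac38\big(\sqrt{1+4\rho(1-\rho)}-1\big)$. The maximizer is determined by $\tau=\xi(1-\theta^2)/(2\theta)$.*

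*Proof.* Differentiating gives
$$F_\rho'(s)=\frac{\xi(1-\theta^2)}{2\theta}=\sqrt{(\rho-\xi)(1-\rho-\xi)}\ \frac{1-\theta^2}{2\sqrt\theta}.$$
As $s$ increases, so do $\theta$ and $\xi$, and $F_\rho'$ decreases from $\infty$ to $0$. At $s=\log3$ we have $\theta=1/2$ and $\xi^2+\xi=\rho(1-\rho)$. So $F_\rho'(\log3)$ is the stated threshold. For $\tau$ up to this value, the maximizer satisfies $s\ge\log3$. Then $\kappa(\nabla_{n,r},s)=M_{n,r}$ by Lemma 7, and Lemma 2 gives achievability.

For the upper bound, cut the words into $N=\lceil n/m\rceil$ blocks of length at most $m$. Prescribing the weight of each block splits $\nabla_{n,r}$ into at most $(m+1)^N$ product sets. For each of them, Lemmas 1 and 14 give $\prod_i\kappa(X_i,s)\le M_{n,r}$. By Lemma 3, the covering exponent is at most
$$\frac{\log(m+1)}m+\eta\tau+\max_{s>0}\{F_\rho(s)-s\tau\}.$$
As in Proposition 4, only finitely many grid values of $s$ matter when $n\to\infty$. Let $m\to\infty$ and $\eta\to0$. $\square$

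## VI. Conclusion

The exponentiated transposition distance has a local inverse, and its weighting is positive for $\lambda\le1/3$. This determines the list-decoding capacity and the covering exponent over every alphabet for $\tau\le\tau_q$, and the formula holds in no larger range. The exact capacity beyond $\tau_q$ remains open. So does the optimal rate for unique decoding, for which Corollary 13 gives only bounds.

## Appendix A. Proof of Lemma 3

Put $t=\tau n$ and $s_j=j\eta$. Choose $j_*\ge1$ with $m^2q^me^{-s_{j_*}}\le\tau/2$. For $0\le j\le j_*$, let $\nu_{i,j}$ be an optimal cover of $X_i$ in (3) at parameter $s_j$.

A *schedule* assigns a level $j$ to each block. Start with all levels equal to $0$. Raise the blocks to level $1$ one at a time, then to level $2$, and so on up to $j_*$. This gives $j_*N+1$ schedules. Each uses only two levels $j$ and $j+1$ with $j<j_*$, and each defines a product measure $\nu$ on $X$.

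Fix $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)\in X$. Given a schedule, draw the blocks $\mathbf Y_i$ independently. For a block at level $j$, the probability of $\mathbf Y_i=\mathbf y$ is proportional to $\nu_{i,j}(\mathbf y)e^{-s_jD(\mathbf x_i,\mathbf y)}$. The normalizing sum is at least $1$, because $\nu_{i,j}$ is a cover. Let
$$\Delta=\sum_iD(\mathbf x_i,\mathbf Y_i)\ \ge\ D(\mathbf x,\mathbf Y).$$
Each summand lies in $[0,m^2]$. So $\operatorname{Var}\Delta\le nm^4$, and $\mathbb E\Delta$ changes by at most $m^2$ between consecutive schedules. In the last schedule, $\Pr[\mathbf Y_i\ne\mathbf x_i]\le q^me^{-s_{j_*}}$, so $\mathbb E\Delta\le t/2$.

For large $n$, take the first schedule with $\mathbb E\Delta\le t-n^{2/3}$, and let $j,j+1$ be its levels. Either it is the initial schedule and $s_j=0$, or $\mathbb E\Delta\ge t-n^{2/3}-m^2$. By Chebyshev's inequality, with probability at least $1/2$ we have both
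$$\Delta\le t\qquad\text{and}\qquad s_j\Delta\ge s_j(t-3n^{2/3}).$$
Each outcome $\mathbf y$ has probability at most $\nu(\mathbf y)e^{-s_j\Delta}$. Hence
$$\nu(V(\mathbf x,t))\ge\tfrac12e^{s_jt-o(n)},\qquad\text{while}\qquad\nu(X)\le\prod_i\kappa(X_i,s_{j+1}).$$

Normalize the measures $\nu$ and average them over all schedules. Under the resulting distribution, every ball $V(\mathbf x,t)$ with $\mathbf x\in X$ has probability at least
$$p=e^{-\eta t-o(n)}\Big(\max_{j\ge1}e^{-s_jt}\prod_i\kappa(X_i,s_j)\Big)^{-1}.$$
By the union bound, $\lceil(1+n\log q)/p\rceil$ independent centers cover $X$ with positive probability. $\square$

## Appendix B. Proof of Lemma 8

Write $P=P_q$, $\partial=d/dz$ and $p_i=(1-\lambda)\lambda^i$. By (7),
$$P=\prod_{i\ge0}(1-p_i\partial)\,z^q=\exp\Big(-\sum_{k\ge1}\frac{S_k}k\partial^k\Big)z^q,\qquad S_k=\sum_ip_i^k=\frac{(1-\lambda)^k}{1-\lambda^k}.\tag{12}$$

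*The roots.* Let $h$ be a real-rooted polynomial and $p>0$. The roots of $h-ph'$ are the multiple roots of $h$, with multiplicity reduced by one, together with the solutions of $h'/h=1/p$. There is one such solution between any two consecutive distinct roots of $h$ and one to the right of them all, and each is simple.

The factors with $i\ge q$ in (12) therefore produce a real-rooted polynomial, as a limit of monic real-rooted polynomials of degree $q$. The remaining $q$ factors make all roots simple. The roots are positive because the coefficients in (1) alternate strictly in sign.

*Bounds on $\gamma$.* We have $P_2=(z-1)^2-\theta$ and $P_q'=qP_{q-1}$. Rolle's theorem gives $\gamma_q\ge\gamma_2=1+\sqrt\theta$. The two leading nontrivial coefficients of $P$ show that its roots $z_i$ satisfy $\sum_i(z_i-1)^2=q(q-1)\theta$. Hence $\gamma\le1+q\sqrt\theta$.

*The derivative.* We have
$$\frac{dS_k}{ds}=kS_kg_k,\qquad g_k=\frac\lambda{1-\lambda}-\frac{\lambda^k}{1-\lambda^k}.$$
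Differentiating $P(\gamma)=0$ with respect to $s$, using (12), gives
$$\frac{d\gamma}{ds}\,P'(\gamma)=\sum_{k=1}^qg_kS_kP^{(k)}(\gamma).$$
Replacing each $S_k$ by $c^kS_k$ multiplies all roots by $c$. Differentiating at $c=1$ gives
$$\gamma P'(\gamma)=\sum_{k=1}^qS_kP^{(k)}(\gamma).$$
Since $\gamma$ is the largest root and is simple, $P^{(k)}(\gamma)>0$ for $1\le k\le q$. Thus $F'(s)$ is a convex combination of $g_1,\dots,g_q$. As $S_1=1$, the term $g_1=0$ has weight $1/\gamma$. For $k\ge2$,
$$\frac\lambda{1-\lambda^2}=g_2\le g_k\le\frac\lambda{1-\lambda}.$$
This proves (9), with equality on the left for $q=2$. Finally, the upper bound in (9) gives
$$\frac{G'(s)}{G(s)}=\frac{F'(s)}{\gamma-1}-\frac{1+\lambda^2}{1-\lambda^2}\le\frac{\lambda+\lambda^2}{1-\lambda^2}-\frac{1+\lambda^2}{1-\lambda^2}<0.\qquad\square$$

## Appendix C. Proof of the Strict Inequality in Proposition 9

Let $1/3<\lambda<1$, so that $a_2>1/4$. We find a pattern of negative weight and apply Lemma 1 with a vector $g$ that is larger on words containing it.

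*A negative weight.* Let $\boldsymbol\beta_m$ be a word of length $m$ that alternates between two letters. By (8),
$$w(\boldsymbol\beta_m)=w(\boldsymbol\beta_{m-1})-a_2\,w(\boldsymbol\beta_{m-2}),\qquad w(\boldsymbol\beta_0)=w(\boldsymbol\beta_1)=1.$$
Hence $w(\boldsymbol\beta_m)=a_2^{m/2}\sin((m+1)\phi)/\sin\phi$, where $\cos\phi=1/(2\sqrt{a_2})$ and $0<\phi<\pi/2$. Fix $m$ with $w(\boldsymbol\beta_m)<0$. Let $\mathbf p$ be $\boldsymbol\beta_m$ with its first and last letters doubled.

*The test vector.* Put $\ell=m+2+2q$ and $n=N\ell$, and cut each word into $N$ blocks of length $\ell$. Let $h_i(\mathbf x)$ indicate that the central $m+2$ positions of block $i$ spell $\mathbf p$. For $\varepsilon>0$, define
$$g(\mathbf x)=\prod_{i=1}^N\big(1+\varepsilon h_i(\mathbf x)\big)\ge1 .$$

*The transfer matrix.* Let $A$ be the matrix with indices $0,\dots,q-1$ whose nonzero entries are
$$A_{0,j-1}=(-1)^{j-1}\frac{q!}{(q-j)!}a_j\quad(1\le j\le q),\qquad A_{i,i-1}=1\quad(1\le i<q).$$
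The index records how many further positions the current tile occupies. The characteristic polynomial of $A$ is $P_q$, and $M_n=(A^n)_{00}$.

Expand $g^TK^{-1}g$ by (6). Tiles with nonzero weight have length at most $q$, so a tile that meets two blocks meets no central positions. Its letters can be summed out, leaving the corresponding entry of the first row of $A$. We charge this entry to the block in which the tile starts. Blocks then interact only through the index at their common boundary, so
$$g^TK^{-1}g=(A_\varepsilon^N)_{00},\qquad A_\varepsilon=A^\ell+2\varepsilon B+\varepsilon^2B'.$$
Here $B$ is the contribution of one block in which $\mathbf x$ is required to show the pattern. By the symmetry of $T$, the same requirement on $\mathbf x'$ also contributes $B$. The matrix $B'$ imposes the requirement on both words. Neither matrix depends on $N$ or $\varepsilon$.

In $B$, the letters of $\mathbf x'$ are free, so each factor $T$ is replaced by its row sum. The doubled letters of $\mathbf p$ force tile boundaries at both ends of $\boldsymbol\beta_m$. On each side there remain $q+1$ positions, one of which carries a prescribed letter. By the symmetry of the alphabet, prescribing this letter divides the weight by $q$. Writing $e_0$ for the basis vector with index $0$, we obtain
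$$B=q^{-2}\,w(\boldsymbol\beta_m)\,A^{q+1}e_0e_0^TA^{q+1}.$$

*The perturbation.* Let $\Pi$ be the spectral projection of $A$ for the eigenvalue $\gamma$. By (10), $\Pi_{00}=\lim_nM_n/\gamma^n>0$. By Lemma 8, $\gamma^\ell$ is a simple eigenvalue of $A^\ell$, and all other eigenvalues are smaller in modulus. The corresponding eigenvalue of $A_\varepsilon$ is real for small $\varepsilon$, and its derivative at $\varepsilon=0$ is
$$2\operatorname{tr}(\Pi B)=2q^{-2}\,w(\boldsymbol\beta_m)\,\gamma^{2q+2}\,\Pi_{00}<0.$$
So, for small $\varepsilon>0$, the spectral radius of $A_\varepsilon$ is less than $\gamma^\ell$. Lemma 1 gives $\kappa_{N\ell}(s)\le(A_\varepsilon^N)_{00}$. Letting $N\to\infty$ yields $f(s)<\log\gamma=F(s)$. $\square$
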